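\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\C{\mathbb C}
\def\Unif{\operatorname{Unif}}
\def\Bern{\operatorname{Bern}}
\def\Re{\operatorname{Re}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Almost uniform permutations from GEPP on iid matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting (GEPP) assigns a permutation $\pi(A)$ to an $n\times n$ matrix $A$. For iid entries with a density this permutation is uniform, but atoms create pivot ties that bias it. Gunawan, Peca-Medlin and Zhong conjectured that its permuton limit is nevertheless Lebesgue measure, for both iid and Wigner matrices. We prove a stronger statement for iid matrices. Suppose pivots are compared by absolute value and no atom of the real or complex entry law has mass above $1-p$. Then with high probability no tie occurs after step $O(p^{-1}\log^2n)$, and $\pi(A)$ can be coupled with a uniform permutation so that they differ in $O(p^{-1}\log^2 n)$ places on average. No moments are needed, and $p$ may depend on $n$. For Bernoulli$(p)$ entries with $48/n\le p\le1/2$, the coupling bound is optimal up to the factor $\log^2n$. The Lebesgue limit follows whenever $np/\log^2n\to\infty$. For a fixed nonconstant law we also obtain Tracy--Widom fluctuations of the longest increasing subsequence. The upper bounds hold for LAPACK's $\ell^1$ comparison as well, provided no line in $\C$ has mass above $1-p$. The Wigner case remains open.
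\end{abstract}

\section{Introduction}

Gaussian elimination with partial pivoting (GEPP) factors a matrix $A\in\C^{n\times n}$ as $PA=LU$. At step $k$ it moves a largest entry of the active column to the diagonal and then clears the entries below it. If $A^{(k)}$ denotes the matrix at the start of that step, then $P$ represents the permutation
\begin{equation}\label{eq:perm}
 \pi(A)=(n-1\ i_{n-1})\cdots(1\ i_1),\qquad
 i_k=\min\Big\{\argmax_{j\ge k}\|A^{(k)}_{jk}\|\Big\}.
\end{equation}
Thus $\pi^{-1}(k)$ is the original index of the $k$th pivot row. A zero active column gives $i_k=k$ and no elimination. The norm is either the modulus or the norm $\|x+iy\|_1=|x|+|y|$ used by LAPACK. We work in exact arithmetic. Step $k\le n-1$ is \emph{tied} if the maximum in \eqref{eq:perm} is attained more than once.

Peca-Medlin \cite{P24} showed that $\pi(A)$ is uniform for iid entries with a density. Gunawan, Peca-Medlin and Zhong \cite{GPZ} showed that uniformity fails for Bernoulli matrices, the GOE and the GUE. On numerical evidence, they conjectured that the failure is invisible in the permuton limit for all nondegenerate iid and Wigner ensembles \cite[Conjecture 1]{GPZ}. We know of no earlier proof of this limit for a discrete entry law. Related work concerns the growth factor of GEPP on Gaussian matrices \cite{HT,Urschel} and elimination without pivoting on discrete matrices \cite{OUW}.

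For a matrix with iid rows, ties are the only source of bias. To rule them out one needs anticoncentration for the vector orthogonal to the pivot rows. These rows are not independent samples: the first $k$ are selected from about $n^k$ possible lists, which is far too many for a union bound when $k$ is small. We use instead that each pivot row is selected before its entries to the right of the diagonal are examined. This random upper triangle turns out to be enough.

\subsection{Main results.}

In the following summary, the entries are iid and have no atom of mass above $1-p$. For the $\ell^1$ comparison we require the same bound on the mass of every line.

\begin{itemize}
\item \emph{Ties end early.} With probability at least $1-n^{-10}$, no step after $O(p^{-1}\log^2n)$ is tied (Theorem~\ref{t:main}(i)).

\item \emph{Coupling with a uniform permutation.} The permutation $\pi(A)$ agrees with a uniform permutation outside a set of expected size $O(p^{-1}\log^2n)$ (Theorem~\ref{t:main}(ii)). The conjectured permuton limit corresponds to the much coarser scale $o(n)$.

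\item \emph{The iid case of the conjecture, and finer limits.} With the modulus, the Lebesgue limit holds for every fixed nonconstant real or complex law. It extends to sparse matrices with $np/\log^2 n\to\infty$. For fixed laws, the inversion count and the longest increasing subsequence also have the same limiting fluctuations as for a uniform permutation (Corollary~\ref{c:limits}).

\item \emph{Lower bounds.} For a fixed nonconstant law with finite support, ties persist for order $\log n$ steps and any coupling has at least order $\log n$ disagreements. For $\Bern(p)$ entries with $48/n\le p\le 1/2$, at least order $1/p$ disagreements are needed. At $p=c/n$ the Lebesgue limit fails (Proposition~\ref{p:lower}).
\end{itemize}

\subsection{Outline.}
Section~\ref{s:uniform} states the main theorem, derives its consequences and proves the lower bounds. Section~\ref{s:kernel} establishes the anticoncentration estimate. Section~\ref{s:ties} applies it to pivot ties under both norms, and Section~\ref{s:coupling} constructs the coupling. Section~\ref{s:discussion} lists what remains open.

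\section{Almost uniform permutations from GEPP}\label{s:uniform}

The known result for continuous laws is the following.

\begin{theorem}[\cite{P24}]\label{t:known}
Suppose $A$ has independent entries, and the entries within each column share an absolutely continuous law. Then $\pi(A)\sim\Unif(S_n)$.
\end{theorem}

To describe limits, associate to $\pi\in S_n$ the measure $\mu_\pi=\frac1n\sum_j\delta_{(j/n,\pi(j)/n)}$. For uniform $\pi$ it converges weakly, in probability, to Lebesgue measure on $[0,1]^2$. The conjecture of \cite{GPZ} asks for the same conclusion for $\pi(A)$. We will control the finer distance
\[
 d_H(\pi,\sigma)=\#\{j:\pi(j)\ne\sigma(j)\}=d_H(\pi^{-1},\sigma^{-1}).
\]

As in Theorem~\ref{t:known}, we allow each column its own law. For $p\in(0,1]$, call $A$ \emph{$p$-diffuse} if its entries are independent, those in column $l$ are copies of a random variable $\xi_l$, and one of the following holds.
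\begin{itemize}
\item[(M)] Pivots are compared by modulus, and $\P(\xi_l=z)\le1-p$ for all $l$ and all $z\in\C$.
\item[(L)] Pivots are compared by $\|\cdot\|_1$, and $\P(\xi_l\in\Lambda)\le1-p$ for all $l$ and all real affine lines $\Lambda\subset\C$.
\end{itemize}
Every nonconstant law satisfies the bound in (M) for some $p>0$. Every law not supported on a line satisfies the bound in (L) for some $p>0$, because two distinct lines of mass above $1-\varepsilon$ meet in an atom of mass above $1-2\varepsilon$. If all entries lie on one line through the origin, as for real matrices, then the two norms select the same pivots and (M) can be used.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that, for every $n\ge2$ and every $p$-diffuse $n\times n$ matrix $A$:
\begin{itemize}
\item[(i)] with probability at least $1-n^{-10}$, no step $k>Cp^{-1}\log^2n$ is tied;
\item[(ii)] there is a coupling of $A$ with $\sigma\sim\Unif(S_n)$ for which
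\[
 \E\,d_H(\pi(A),\sigma)\le Cp^{-1}\log^2n .
\]
\end{itemize}
\end{theorem}

The proof occupies Sections~\ref{s:kernel}--\ref{s:coupling}. Part (ii) lets us transfer limit theorems from the uniform permutation.

\begin{corollary}\label{c:limits}
Let $A_n$ be $p_n$-diffuse, and put $\pi_n=\pi(A_n)$ and $D_n=p_n^{-1}\log^2n$.
\begin{itemize}
\item[(a)] If $D_n=o(n)$, then $\mu_{\pi_n}$ converges weakly, in probability, to Lebesgue measure on $[0,1]^2$.
\item[(b)] If $D_n=o(n^{1/2})$, then the number of inversions satisfies $6n^{-3/2}(\operatorname{inv}(\pi_n)-n^2/4)\Rightarrow N(0,1)$.
\item[(c)] If $D_n=o(n^{1/6})$, then the length of the longest increasing subsequence satisfies $n^{-1/6}(\operatorname{LIS}(\pi_n)-2\sqrt n)\Rightarrow F_2$, the GUE Tracy--Widom law.
\item[(d)] The expected number of row swaps is $n-O(D_n)$.
\end{itemize}
In particular, (a)--(c) hold for iid entries with any fixed nonconstant law under the modulus. They hold under $\|\cdot\|_1$ unless that law is supported on a line missing the origin, a case on which we make no claim.
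\end{corollary}

\begin{proof}
For a uniform permutation, (a) and (b) are classical and (c) is the theorem of Baik, Deift and Johansson \cite{BDJ}. If $d_H(\pi,\sigma)=d$, then $\mu_\pi$ and $\mu_\sigma$ are within $d/n$ in total variation, the inversion counts differ by at most $nd$, and the values of $\operatorname{LIS}$ differ by at most $d$. Theorem~\ref{t:main}(ii) and Markov's inequality give (a)--(c).

The number of row swaps is $n$ minus the number of cycles of $\pi_n$ \cite{P24}. The cycle counts of $\pi$ and $\sigma$ differ by at most $d$, and a uniform permutation has at most $1+\log n$ cycles on average. This gives (d).
\end{proof}

We next show that only logarithmic factors can be gained in the coupling bound.

\begin{proposition}\label{p:lower}
Let $A$ have iid entries, and couple it in any way with $\sigma\sim\Unif(S_n)$.
\begin{itemize}
\item[(a)] Suppose the entry law is fixed, nonconstant and finitely supported, with smallest atom $\alpha$. Put $L=\lfloor\log n/(3\log(1/\alpha))\rfloor$. With probability $1-o(1)$, the first $L$ steps are all tied and $d_H(\pi(A),\sigma)\ge L$.
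\item[(b)] For $\Bern(p)$ entries with $48/n\le p\le1/2$, we have $\E\,d_H(\pi(A),\sigma)\ge1/(48p)$.
\item[(c)] For $\Bern(c/n)$ entries with $c>0$ fixed, $\mu_{\pi(A)}$ does not converge in probability to Lebesgue measure.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The first $L$ entries of a row form one of at most $n^{1/3}$ words, each of probability at least $n^{-1/3}$. By Chernoff's bound, with probability $1-o(1)$ every word occurs at least $L+1$ times among the rows with indices in $(L,\sqrt n]$. At step $u\le L$, the active entry of a row depends only on its word. At least two of these copies of a maximizing word are still active and unmoved. Hence the step is tied and $i_u\le\sqrt n$, so $\pi^{-1}(u)\le\sqrt n$ for all $u\le L$. The probability that $\sigma^{-1}(u)\le\sqrt n$ for some $u\le L$ is at most $L/\sqrt n$.

(b) Put $m=\lfloor1/p\rfloor$, fix $k\le m$, and condition on the first $k-1$ columns. Consider the event that column $k$ of $A$ vanishes on the earlier pivot rows and has a one in some row currently in positions $k,\dots,k+m-1$. Its probability is
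\[
 (1-p)^{k-1}\big(1-(1-p)^m\big)\ge\tfrac14(1-e^{-1/2})>\tfrac1{12}.
\]
On this event elimination has not changed column $k$, so $i_k\le2m$. An active row that has already moved has original index less than $k$. Therefore $\pi^{-1}(k)\le2m$. The mean of $\#\{k\le m:\pi^{-1}(k)\le2m\}$ is thus at least $m/12$. For $\sigma$ it is $2m^2/n\le m/24$. The difference is at least $m/24\ge1/(48p)$.

(c) If row $k$ and column $k$ both vanish, then $\pi(k)=k$. This has probability $(1-c/n)^{2n-1}\to e^{-2c}$. So the expected mass of $\mu_\pi$ on the diagonal stays bounded away from zero, although the diagonal is a closed Lebesgue null set.
\end{proof}

\section{The kernel vector of the pivot rows}\label{s:kernel}

From now on $A$ is $p$-diffuse, and we set
\[
 \lambda=p/6,\qquad H=200\log n,\qquad K_0=\lceil4000H^2/p\rceil,\qquad K=4K_0.
\]
No constant is optimized. We may assume $K\le n/4$, since otherwise Theorem~\ref{t:main} is trivial for large $C$. In particular $n$ is large. For $z,v\in\C^k$, write $z\cdot v=\sum_lz_lv_l$ and $v^\perp=\{z:z\cdot v=0\}$.

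The strategy comes from Kahn, Koml\'os and Szemer\'edi \cite{KKS}; see also \cite{TV,BVW} and the recent higher-codimension versions \cite{HKSS,Pol}. A lazy random vector is more likely than a matrix row to lie in a given hyperplane, so a hyperplane of large probability is more easily spanned by lazy vectors than by rows. Here we adapt that argument to rows of which only the upper triangular part is random.

\subsection{Comparison with a lazy sum}

The first lemma is an explicit form of a classical phenomenon: convolution lowers the largest atom (compare \cite{Kesten} and \cite[Chapter X]{HLP}).

\begin{lemma}\label{l:three}
Let $Y_1,Y_2,Y_3$ be iid symmetric random variables in $\C$ whose largest atom is $q=\P(Y_1=0)$. Then $\P(Y_1+Y_2+Y_3=0)\le q(3+q^2)/4$.
\end{lemma}

\begin{proof}
Order $\C$ lexicographically, write $[y]=\max(y,-y)$, and put $w=\sum_{y\ne0}\P(Y_1=y)^2\le q(1-q)$. Solutions with three zero terms contribute $q^3$, and those with exactly one zero term contribute $3qw$.

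In any other solution, one term has sign opposite to both of the others. If that term is $Y_3$, then $Y_2$ and $Y_3$ have opposite signs and $0<[Y_2]<[Y_3]$. This event has probability $\frac14((1-q)^2-2w)$. Given $Y_2$ and $Y_3$, the required value of $Y_1$ has probability at most $q$. The total is at most
\[
 q^3+3qw+\tfrac34q\big((1-q)^2-2w\big)
 \le q^3+\tfrac34q(1-q)^2+\tfrac32q^2(1-q)=\tfrac14q(3+q^2).\qedhere
\]
\end{proof}

Take the $\xi_l$ independent, and let $\xi_l'$ be independent copies. Both (M) and (L) give $\P(\xi_l\ne\xi_l')\ge p$. Define independent lazy variables $b_l=\epsilon_l(\xi_l-\xi_l')$, where $\epsilon_l$ is an independent Bernoulli variable with mean $t_l=\lambda/\P(\xi_l\ne\xi_l')\le1/6$. Then $\P(b_l\ne0)=\lambda$. For $v\in\C^k$ and $0\le u\le k$, put
\[
 \rho_u(v)=\sup_{z\in\C}\P\Big(\sum_{l>u}\xi_lv_l=z\Big),\qquad
 q_u(v)=\P\Big(\sum_{l>u}b_lv_l=0\Big).
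\]
The next proof uses the Fourier method of Hal\'asz \cite{Halasz}.

\begin{lemma}\label{l:compare}
For every $v$, we have $\rho_u\le q_ue^{-(1-q_u)/4}$. For $u\ge1$, we have $(1-\lambda)q_u\le q_{u-1}\le q_u$.
\end{lemma}

\begin{proof}
Identify $\C$ with $\mathbb R^2$, and let $\varphi_l$ be the characteristic function of $\xi_lv_l$. That of $b_lv_l$ is $\psi_l=1-t_l(1-|\varphi_l|^2)\in[0,1]$. Bernoulli's inequality gives $|\varphi_l|\le\psi_l^3$.

For any random vector $X$, the atom $\P(X=z)$ is the limit of the averages of $e^{-i\langle\theta,z\rangle}\E e^{i\langle\theta,X\rangle}$ over $\theta\in[-R,R]^2$ as $R\to\infty$. It follows that $q_u$ is the largest atom of $Y=\sum_{l>u}b_lv_l$ and that $q_{u-1}\le q_u$. It also follows that $\rho_u\le\P(Y_1+Y_2+Y_3=0)$ for independent copies $Y_i$ of $Y$. Apply Lemma~\ref{l:three} and $(3+q^2)/4\le e^{-(1-q)/4}$. The remaining inequality comes from the event $b_u=0$.
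\end{proof}

\subsection{Rows with a random upper triangle}

Let $x_1,\dots,x_{k-1}$ be random vectors in $\C^k$, where $k\le n$. Let $\mathcal G_u$ be generated by $x_1,\dots,x_{u-1}$ and the first $u$ coordinates of $x_u$. Call the vectors a \emph{triangular system} if, for each $u$, the conditional law of $(x_{u,l})_{l>u}$ given $\mathcal G_u$ is the law of $(\xi_l)_{u<l\le k}$. The entries on and below the diagonal may depend on the past in any way.

The system is \emph{regular} if its leading principal minors of orders $1,\dots,k-1$ are nonzero. In that case it has a unique \emph{kernel vector} $v$ with $v_k=1$ and $x_u\cdot v=0$ for all $u$.

We will add independent auxiliary vectors to all the $\mathcal G_u$. If $W_u$ is a $\mathcal G_u$-measurable subspace, then integrating over the last $k-u$ coordinates of $x_u$ gives
\begin{equation}\label{eq:r}
 r_u:=\P(x_u\in W_u\mid\mathcal G_u)\le\rho_u(w)
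 \qquad\text{for every $w$ with }W_u\subset w^\perp .
\end{equation}
This holds pointwise and for all such $w$ at once. We may therefore take $w=v$ whenever $W_u\subset v^\perp$, even though $v$ is not $\mathcal G_u$-measurable.

\begin{proposition}\label{p:kernel}
For any triangular system with $K_0<k\le n$,
\[
 \P\big(\text{the system is regular and }q_{k-K_0}(v)\ge e^{-H}\big)\le e^{-H}.
\]
\end{proposition}

\begin{proof}
On the regular event, write
\[
 q_u=q_u(v),\qquad h_u=-\log q_u,\qquad G_m=\frac14\sum_{m<u<k}(1-q_u).
\]
For integers $m\in[k-K_0,k-1]$ and $J\ge1$, let $E_{m,J}$ be the event that the system is regular and
\[
 h_m\le H,\qquad h_m\le\lambda J,\qquad G_m\ge13JH .
\]
We first prove
\begin{equation}\label{eq:EmJ}
 \P(E_{m,J})\le e^{-3JH},
\end{equation}
and then show that these events cover the event in the statement.

\smallskip
\emph{Step 1: lazy vectors nearly span $v^\perp$.}
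Let $I=\{m+1,\dots,k-1\}$. For $u\in I$, sample a vector $y_u$ with independent coordinates as follows. The coordinates before $u$ are zero, coordinate $u$ has the law of $b_u$ conditioned to be nonzero, and coordinate $l>u$ has the law of $b_l$. The $y_u$ are independent of each other and of the system. Write $\P_y$ and $\E_y$ for integration over them alone.

Fix an outcome in $E_{m,J}$ and put $\delta_u=1-q_{u-1}/q_u$. Then $\sum_{u\in I}\delta_u\le h_m\le\lambda J$. Hence the set $F=\{u\in I:\delta_u\le\lambda/2\}$ omits at most $2J$ elements of $I$. Conditioning on whether $b_u=0$ gives
\[
 q_{u-1}=(1-\lambda)q_u+\lambda\,\P_y(y_u\in v^\perp).
\]
So for $u\in F$ we have $\P_y(y_u\in v^\perp)=q_u(1-\delta_u/\lambda)\ge q_ue^{-2\delta_u/\lambda}$. Consequently
\begin{equation}\label{eq:lazy}
 \P_y(y_u\in v^\perp\text{ for all }u\in F)\ge e^{-2J}\prod_{u\in I}q_u .
\end{equation}

\smallskip
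\emph{Step 2: a likelihood ratio.}
For deterministic sets $F,X\subset I$, define
\[
 W_u=\Span\big(x_1,\dots,x_{u-1},\ y_s:s\in F\big),\qquad
 M_{F,X}=\prod_{u\in I\setminus X}\frac{\mathbf 1\{x_u\in W_u\}}{r_u}.
\]
Here $r_u$ is as in \eqref{eq:r}, with the conventions $0/0=0$ and $1/0=\infty$. Successive conditioning gives $\E M_{F,X}\le1$. Let $M$ be the sum of $M_{F,X}$ over all pairs with $|I\setminus F|\le2J$ and $|X|\le2J$. There are at most $k^{4J}$ such pairs, so
\begin{equation}\label{eq:EM}
 \E M\le e^{4JH}.
\end{equation}

Return to an outcome in $E_{m,J}$ and its set $F$, and suppose the event in \eqref{eq:lazy} occurs. The vectors $x_1,\dots,x_m$ are linearly independent on the first $m$ coordinates. The $y_s$ vanish on those coordinates and are in echelon form. Thus $\dim W_{m+1}=m+|F|$. Since $W_k\subset v^\perp$, the set $X=\{u\in I:x_u\notin W_u\}$ has at most $k-1-m-|F|\le2J$ elements. Using \eqref{eq:r}, Lemma~\ref{l:compare} and $q_u\ge e^{-H}$ for $u\in I$, we obtain
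\[
 M\ge M_{F,X}\ge\prod_{u\in I\setminus X}q_u^{-1}e^{(1-q_u)/4}
 \ge e^{G_m-2J(H+1)}\prod_{u\in I}q_u^{-1}.
\]
When this is multiplied by \eqref{eq:lazy}, the products of the $q_u$ cancel. On $E_{m,J}$, therefore,
\[
 \E_yM\ge e^{G_m-2JH-4J}\ge e^{7JH}.
\]
Markov's inequality and \eqref{eq:EM} prove \eqref{eq:EmJ}. Summing over $m$ and $J$, the probability that some $E_{m,J}$ occurs is at most $2ke^{-3H}\le e^{-H}$.

\smallskip
\emph{Step 3: the choice of $m$.}
Suppose the system is regular, $h_{k-K_0}\le H$, and no $E_{m,J}$ occurs. Since $v_k=1$, we have $q_{k-1}=1-\lambda$. Thus $\lambda\le h_m\le H$ for every $m\in[k-K_0,k-1]$. Taking $J=\lceil h_m/\lambda\rceil\le2h_m/\lambda$ gives
\begin{equation}\label{eq:G}
 G_m<Bh_m\le BH,\qquad\text{where }B=26H/\lambda=156H/p .
\end{equation}
Because $1-e^{-h}\ge\frac12\min(1,h)$, it follows that
\[
 G_{m-1}=G_m+\tfrac14(1-q_m)\ge G_m+\tfrac18\min(1,G_m/B).
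\]

Start from $G_{k-2}=\lambda/4$ and decrease $m$. While $G_m\le B$, each step multiplies it by at least $1+1/(8B)\ge e^{1/(16B)}$. Since $4B/\lambda\le K_0^2\le e^H$, it reaches $B$ within $\lceil16BH\rceil$ steps. It then reaches $BH$ within $\lceil8BH\rceil$ further steps. As $24BH+4\le K_0$, this happens at some $m\ge k-K_0$, contradicting \eqref{eq:G}.
\end{proof}

\section{Pivot comparisons: norms and ties}\label{s:ties}

A tie is an equality of norms, so we must pass from points to spheres. For the modulus we use decoupling, in the manner of \cite{CTV}. The $\ell^1$ sphere has flat sides and needs a second spanning argument, which relies on a version of Odlyzko's subspace bound \cite{Odlyzko}.

\begin{proposition}\label{p:sphere}
Consider a triangular system with $K<k\le n$, and let $a=(\xi_1,\dots,\xi_k)$ be independent of it. Outside an event of probability at most $n^{-20}$, if the system is regular then
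\[
 \sup_{c\ge0}\P_a(\|a\cdot v\|=c)\le4n^{-20}.
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{p:kernel}, at the cost of probability $n^{-200}$ we may restrict to regular systems with
\begin{equation}\label{eq:good}
 q_u(v)<e^{-H}\qquad\text{for all }u\le k-K_0 .
\end{equation}

\emph{Case (M).}
Take the largest $u$ with $q_u\le e^{-H/2}$. Lemma~\ref{l:compare} gives $q_u\ge\frac56e^{-H/2}$, and so
\[
 \P\Big(\sum_{l\le u}b_lv_l=0\Big)\le q_0/q_u\le\tfrac65e^{-H/2}.
\]
Split $a\cdot v=X_1+X_2$ into the sums over $l\le u$ and $l>u$. By Lemma~\ref{l:compare}, all atoms of both sums have mass at most $\frac65e^{-H/2}$. Let $X_2'$ be an independent copy of $X_2$. Two circles with distinct centers share at most two points, so Cauchy--Schwarz gives
\[
 \P_a(|a\cdot v|=c)^2\le\P\big(|X_1+X_2|=|X_1+X_2'|=c\big)
 \le\P(X_2=X_2')+\tfrac{12}5e^{-H/2}\le4n^{-100}.
\]

\emph{Case (L).}
The sphere $\|z\|_1=c$ lies in the four lines $\Re(\omega z)=\pm c$ with $\omega=1\pm i$. Let $E$ be the event that the system is regular, \eqref{eq:good} holds, and $\Re(\omega\,a\cdot v)$ has an atom of mass at least $n^{-20}$ for one of these $\omega$. It suffices to prove $\P(E)\le n^{-21}$.

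Put $J=\lceil41p^{-1}\log n\rceil$, so that $2J\le K_0$, and let $a'$ be an independent copy of $a$. We claim that every real subspace $D\subset\C^k$ of real codimension at least $2J$ satisfies
\begin{equation}\label{eq:odl}
 \P(a-a'\in D)\le(1-p)^J\le n^{-40}/2 .
\end{equation}
Indeed, the real spaces $D_l=\{z_l:z\in D,\ z_{l+1}=\dots=z_k=0\}\subset\C$ have dimensions summing to $\dim D$. At least $J$ of them are therefore proper. Condition on $a'$ and reveal $a_k,a_{k-1},\dots$ in turn. Membership in $D$ confines $a_l$ to a coset of $D_l$ determined by what has already been revealed. Condition (L) now gives \eqref{eq:odl}.

Sample $z_1,\dots,z_{2k-2J}$ as independent copies of $a-a'$, independent of the system. Fix an outcome in $E$ and a corresponding $\omega$. Each $z_i$ lies in the real hyperplane $\{z:\Re(\omega\,z\cdot v)=0\}$ with probability at least $n^{-40}$. By \eqref{eq:odl}, with probability at least $(n^{-40}/2)^{2k}$ they all lie in that hyperplane and are linearly independent over $\mathbb R$.

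Let $Y$ be the complex span of $\{w:\Re(z_i\cdot w)=0\text{ for all }i\}$, and put
\[
 W_u=Y^\perp+\Span(x_1,\dots,x_{u-1}).
\]
When the event just described occurs, $\dim_\C Y\le2J$ and $v\in Y$. Then $W_u\subset v^\perp$ for every $u$, and $x_u\notin W_u$ for at most $2J$ values of $u$. By \eqref{eq:r}, \eqref{eq:good} and Lemma~\ref{l:compare}, there are at least $k-K_0-2J\ge k/2$ indices $u$ with both $x_u\in W_u$ and $r_u\le e^{-H}$.

For a specified set of at least $k/2$ indices, successive conditioning bounds the probability of this by $e^{-Hk/2}=n^{-100k}$. Summing over the sets gives
\[
 \P(E)\,(n^{-40}/2)^{2k}\le2^kn^{-100k}.
\]
Hence $\P(E)\le(8n^{-20})^k\le n^{-21}$.
\end{proof}

The next proof separates the pivot rows from a remaining row, an idea that is also central in \cite{HT}.

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
We show that no step after $K$ is tied, with probability at least $1-n^{-10}$.

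Fix $u\le K$. Condition on the first $u-1$ columns and on the entries of column $u$ in the earlier pivot rows. The active entries at step $u$ are then independent translates of $\xi_u$. The probability of a zero active column during the first $K$ steps is therefore at most $K(1-p)^{n/2}\le n^{-11}$.

Exclude this event, and suppose $k$ is the first tied step after $K$. A zero active column is a tie, so all pivots before step $k$ are nonzero. Moreover, two active rows, with original indices $j\ne j'$, have active entries of equal norm at step $k$.

Fix $k,j,j'$. Run GEPP for $k-1$ steps with row $j$ barred from selection. At each step choose the first eligible row, in the current order, whose active entry is maximal among the eligible rows. Skip the elimination if that entry is zero. Let $x_u$ consist of the first $k$ original entries of the row selected at step $u$.

This selection does not depend on the entries of row $j$. The first $u$ selected rows are distinct and are determined by the first $u$ columns. Given those columns, their later entries are still independent with their original laws. Hence $x_1,\dots,x_{k-1}$ form a triangular system.

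On the event under consideration, the barred run agrees with the actual run for $k-1$ steps, and the system is regular. Write $a_j$ and $a_{j'}$ for the first $k$ entries of rows $j$ and $j'$. Elimination subtracts from each a combination of the $x_u$ that clears its first $k-1$ entries. Their active entries at step $k$ are thus $a_j\cdot v$ and $a_{j'}\cdot v$. Since $a_j$ is independent of the system and $a_{j'}$ jointly, Proposition~\ref{p:sphere} bounds the probability of the event by $5n^{-20}$. Summing over $k,j,j'$ gives a total failure probability of at most $n^{-11}+5n^{-17}\le n^{-10}$.
\end{proof}

\section{Coupling with a uniform permutation}\label{s:coupling}

A single different pivot can change all later ones, so we cannot simply rerun GEPP with random tie-breaking and compare the results. Instead we keep the sequence of pivot vectors and change where they were placed in the original matrix. The constraints created by the early steps are one-sided restrictions on a permutation. Their sequential sampling is standard; see \cite{DGH}.

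\begin{proposition}\label{p:coupling}
Let $A$ have iid rows and let $K\le n/4$ be a positive integer. There is a coupling with $\sigma\sim\Unif(S_n)$ such that
\[
 \E\,d_H(\pi(A),\sigma)\le20K+n\,\P(\text{some step after $K$ is tied}).
\]
\end{proposition}

\begin{proof}
Generate $A$ from iid rows $R_1,\dots,R_n$ and an independent uniform permutation $\beta$, by putting $R_r$ in row $\beta(r)$. Call $r$ its \emph{label} and $\beta(r)$ its \emph{slot}. We condition on the $R_r$ throughout.

\smallskip
\emph{Step 1: the information used by the first $K$ steps.}
Reveal the labels in slots $1,\dots,K$. At step $u\le K$, the labels of the earlier pivots determine the set $T$ of active labels with maximal entry. Scan positions $u,u+1,\dots$ until a label in $T$ is found. A position holding a revealed label needs no new information. At any other position $j$, ask whether its label belongs to $T$. If so, reveal the label. If not, declare slot $j$ \emph{forbidden} for all hidden labels in $T$.

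Three facts are preserved as this proceeds.
\begin{itemize}
\item Swaps move only revealed labels, so each hidden label is still in its slot.
\item The hidden slots forbidden for a given hidden label form an initial segment of the hidden slots.
\item Given the answers so far, $\beta$ is uniform among the \emph{admissible} bijections, namely those that respect the revealed labels and the prohibitions.
\end{itemize}

Consider a question at slot $j$, and let $t$ be the number of hidden labels in $T$ for which $j$ is not forbidden. For each such label $r$, slot $j$ is its first allowed slot. If an admissible bijection puts $r$ in slot $j'>j$, then exchanging the contents of $j$ and $j'$ gives another admissible bijection. Thus $j$ is a most likely slot for $r$, and it has conditional probability at least $1/n$.

The answer is therefore positive with probability at least $t/n$, while the question creates at most $t$ new prohibitions. There are at most $K$ positive answers in all. If $\Theta$ is the number of forbidden pairs of a hidden label and a hidden slot after step $K$, we conclude that
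\begin{equation}\label{eq:theta}
 \E\Theta\le nK .
\end{equation}

\emph{Step 2: repairing a uniform bijection.}
Condition on everything revealed in Step 1. Let $N\ge n-2K\ge n/2$ be the number of hidden labels, and list them so that their numbers of forbidden hidden slots satisfy $f_1\ge\dots\ge f_N$. If they are assigned slots in this order, the $l$th has $N-f_l-l+1$ allowed free slots, whatever the earlier choices were. Successive uniform choices thus give the uniform admissible law.

Start with an independent uniform bijection $\beta'$. We turn it into a sample of the admissible law in three stages. We use repeatedly that, if a label is moved to an independently chosen free slot by one transposition, the unassigned part of a uniform bijection remains uniform.

First, put the revealed labels in their slots. This takes at most $2K$ transpositions.

Second, treat the hidden labels numbered $l\le N/2$ in order. If the current slot of the $l$th is allowed, keep it. Otherwise move it to a uniformly chosen allowed free slot. Either way its slot is uniform among the allowed free ones. A move is needed with probability $f_l/(N-l+1)$, so this stage uses at most $2\Theta/N$ transpositions on average.

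Third, note that all remaining prohibitions concern the first $s=f_{\lfloor N/2\rfloor+1}\le2\Theta/N$ hidden slots. Sample the contents of the free slots among these from the admissible law, conditional on the choices already made. Install them with at most $s$ transpositions. No constraint is left, and the remainder of the bijection is uniform, as required.

We may take the resulting bijection to be $\beta$. By \eqref{eq:theta}, the expected number of transpositions is at most $2K+8\E\Theta/n\le10K$. Hence $\E\,d_H(\beta,\beta')\le20K$.

\smallskip
\emph{Step 3: the pivot order.}
Let $\kappa(k)$ be the label of the $k$th pivot row when the first $K$ pivots are those already observed and later ties are broken by label. The permutation $\kappa$ depends only on the $R_r$ and the information from Step 1, so it is independent of $\beta'$. Therefore $\sigma=(\beta'\circ\kappa)^{-1}$ is uniform.

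If no step after $K$ is tied, then $\pi(A)^{-1}=\beta\circ\kappa$, and so $d_H(\pi(A),\sigma)=d_H(\beta,\beta')$. In all other cases the distance is at most $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
A $p$-diffuse matrix has iid rows. Apply Proposition~\ref{p:coupling} with $K=4K_0$. The proof of part (i) gives $\E\,d_H(\pi(A),\sigma)\le20K+n^{-9}=O(p^{-1}\log^2n)$.
\end{proof}

\section{Discussion and future directions}\label{s:discussion}

The Wigner part of the conjecture in \cite{GPZ} is not settled here, even for the GOE. Symmetry obstructs two steps of our argument. The rows are no longer exchangeable, which Proposition~\ref{p:coupling} needs. Also, barring row $j$ no longer makes the pivots independent of it, because its entries reappear in column $j$. Among fixed nonconstant iid laws and the two norms considered here, the only case left is the $\ell^1$ comparison for a law on a line missing the origin, such as the uniform law on $\{1,i\}$.

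For a fixed nonconstant law with finite support and the modulus comparison, we have placed both the time of the last tie and the optimal coupling distance between the orders $\log n$ and $\log^2n$. We expect the lower order to be correct. The second logarithm enters in Proposition~\ref{p:kernel}, where about $H/p$ exceptional rows can each cost a factor $e^H$. Removing it may require information about the lower triangle, which that proposition leaves arbitrary.

For $\Bern(p)$ matrices with $p\le1/2$, the Lebesgue limit holds when $np/\log^2n\to\infty$ and fails when $np$ is constant. It would be interesting to know whether $np\to\infty$ is sufficient, and to identify the limiting permuton at $p=c/n$, if one exists.

\begin{thebibliography}{99}
\bibitem{BDJ} J. Baik, P. Deift and K. Johansson. On the distribution of the length of the longest increasing subsequence of random permutations. \emph{J. Amer. Math. Soc.} 12 (1999).
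\bibitem{BVW} J. Bourgain, V. Vu and P. M. Wood. On the singularity probability of discrete random matrices. \emph{J. Funct. Anal.} 258 (2010).
\bibitem{CTV} K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135 (2006).
\bibitem{DGH} P. Diaconis, R. Graham and S. Holmes. Statistical problems involving permutations with restricted positions. In \emph{State of the Art in Probability and Statistics}, IMS, 2001.
\bibitem{GPZ} K. Gunawan, J. Peca-Medlin and C. Zhong. Random permutations using GEPP. arXiv:2610.10481.
\bibitem{Halasz} G. Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8 (1977).
\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya. \emph{Inequalities}. Cambridge University Press, 1934.
\bibitem{HT} H. Huang and K. Tikhomirov. Average-case analysis of the Gaussian elimination with partial pivoting. arXiv:2206.01726.
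\bibitem{HKSS} Z. Hunter, M. Kwan, L. Sauermann and M. Sawhney. On random matrices with large corank. arXiv:2510.12933.
\bibitem{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi. On the probability that a random $\pm1$-matrix is singular. \emph{J. Amer. Math. Soc.} 8 (1995).
\bibitem{Kesten} H. Kesten. A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions. \emph{Math. Scand.} 25 (1969).
\bibitem{Odlyzko} A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47 (1988).
\bibitem{OUW} S. Orellana Mateo, J. Urschel and N. West. LU factorization of discrete random matrices. arXiv:2608.08998.
\bibitem{P24} J. Peca-Medlin. Distribution of the number of pivots needed using Gaussian elimination with partial pivoting on random matrices. arXiv:2301.13452.
\bibitem{Pol} A. R. Polavarapu. Exponential rank bounds for random matrices. arXiv:2606.25204.
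\bibitem{TV} T. Tao and V. Vu. On random $\pm1$ matrices: singularity and determinant. \emph{Random Structures Algorithms} 28 (2006).
\bibitem{Urschel} J. Urschel. On the growth factor of random matrices. arXiv:2610.06785.
\end{thebibliography}

\end{document}
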